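\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{traceability}{Traceability}
\newtheorem*{approxcomm}{Approximate Commutation}

\newcommand{\Span}{\mathcal{S}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Caus}{\mathcal{C}}
\newcommand{\Ac}{\mathrm{Ac}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Roots}{\mathrm{Roots}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Focused Stochastic Local Search without Traceability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Achlioptas and Iliopoulos proved that focused stochastic local search converges quickly if the charges of the flaws satisfy a local condition and the mechanism choosing which flaw to address is traceable. We replace traceability by either of two numerical parameters.

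First, every mechanism has an \emph{irregularity} $\kappa$. The search converges quickly if $\kappa$ times the charges satisfy Shearer's condition, with slack, on a graph containing the causality digraph. Fixed-order, uniformly random and first-found choice have $\kappa=1$, so they reach Shearer's bound without any commutativity. This follows from a general theorem that also contains the theorem of Achlioptas and Iliopoulos.

Second, suppose that the transition matrices, or matrices dominating them, commute up to multiplicative factors. Then \emph{every} mechanism converges quickly, provided the charges of these matrices satisfy the corresponding soft-core condition of Scott and Sokal with slack.

Some such price is unavoidable: unrestricted flaw choice can run forever even for resampling oracles on mutually independent flaws of arbitrarily small probability. The factor $\kappa$ is optimal for every integer $\kappa$.
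\end{abstract}

\section{Introduction}

Fix a finite set $\Omega$ of states and subsets $f_1,\ldots,f_m\subseteq\Omega$, called \emph{flaws}. Write $U(\sigma)=\{i:\sigma\in f_i\}$ for the flaws present in $\sigma$. A focused stochastic local search algorithm looks for a flawless state as follows. It draws $\sigma_1$ from a distribution $\theta$. While the current state $\sigma$ is flawed, a \emph{flaw-choice mechanism} selects some $i\in U(\sigma)$, and the algorithm \emph{addresses} it by moving to $\tau$ with probability $A_i(\sigma,\tau)$. We set $A_i(\sigma,\tau)=0$ for $\sigma\notin f_i$. The mechanism may be randomized and may depend on the whole trajectory so far. The list of addressed flaws is the \emph{witness sequence}, and $T$ denotes its length.

Throughout, measures are row vectors, inequalities between vectors or matrices are entrywise, and $x\circ y$ is the entrywise product. For a set or sequence $S$ of flaws, $x^S$ is the product of the $x_j$ over $j$ in $S$.

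Progress is measured against a probability measure $\mu>0$ chosen by the analyst. The \emph{charge} of flaw $i$ is the least $\gamma_i$ with $\mu A_i\le\gamma_i\mu$. If $\mu A_i=\mu(f_i)\mu$, then $A_i$ is a \emph{resampling oracle}~\cite{HV}, and we are in the setting of the Lov\'asz Local Lemma (LLL). An instance is \emph{atomic} if every column of every $A_i$ has at most one nonzero entry. A transition $\sigma\xrightarrow{i}\tau$ \emph{introduces} $j\in U(\tau)$ if $j=i$ or $j\notin U(\sigma)$. The \emph{causality digraph} $\Caus$ has an arc $i\to j$ if some transition addressing $i$ introduces $j$.

The main theorem of Achlioptas and Iliopoulos~\cite{AI16} applies to the following mechanisms.

\begin{traceability}
A mechanism is \emph{traceable} if there are families $\Roots,\List(1),\ldots,\List(m)\subseteq 2^{[m]}$ with the following property. For each $t$, the possible length-$t$ prefixes of the witness sequence inject into unordered rooted forests carrying the same multiset of labels. In these forests the roots have distinct labels forming a member of $\Roots$, and the children of a vertex labeled $i$ have distinct labels forming a member of $\List(i)$.
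\end{traceability}

\begin{theorem}[{\cite[Theorem 4]{AI16}}]\label{thm:AI}
Suppose that the mechanism is traceable and that there are $\zeta\in(0,1)$ and $\psi_1,\ldots,\psi_m>0$ with $\gamma_i\sum_{S\in\List(i)}\psi^S\le\zeta\psi_i$ for every $i$. Then for every $t\ge1$,
\[
\Pr[T\ge t]\le \xi\,\zeta^t\sum_{S\in\Roots}\psi^S,
\qquad\text{where }\ \xi=\max_{\sigma\in\Omega}\frac{\theta(\sigma)}{\mu(\sigma)} .
\]
\end{theorem}

We have stated the theorem with the charges of Achlioptas, Iliopoulos and Kolmogorov~\cite{AIK}, which are never larger than the original ones.

Subsequent work follows two lines. The first weakens the condition on the charges for particular mechanisms. Harvey and Vondr\'ak~\cite{HV}, for resampling oracles, and Kolmogorov~\cite{K18}, for charges, reached Shearer's optimal condition~\cite{Shearer} with a mechanism that addresses maximal independent sets in rounds. Achlioptas, Iliopoulos and Sinclair~\cite{AIS} introduced point-to-set charges. Kolmogorov~\cite{K19} combined these with the condition of~\cite{AIK}, and Haeupler et al.~\cite{HMRST} extended them to dynamic instances.

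The second line allows arbitrary flaw choice, as Moser and Tardos~\cite{MT} did for independent variables. Kolmogorov~\cite{K18} obtained this freedom when transitions of non-adjacent flaws can be swapped. Harris, Iliopoulos and Kolmogorov~\cite{HIK} obtained it when $A_iA_j=A_jA_i$ for non-adjacent flaws. Whether a restriction of either kind is needed was raised in~\cite[Section 4.3]{AI14}, and the answer was expected to be yes~\cite[Remark 2.3]{AIS}.

We confirm this expectation with a short example. Our main contribution is to make both kinds of restriction quantitative, so that an algorithm violating them pays a price in the convergence condition.

\subsection{Pricing the Mechanism}

Fixed-order choice and uniformly random choice share a property: the presence of additional flaws never makes a given flaw more likely to be chosen. In choice theory this is called regularity~\cite{BM}. We measure the departure of an arbitrary mechanism from it by a number $\kappa$, and show that the departure costs a factor $\kappa$ in the charges.

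The resulting theorem contains Theorem~\ref{thm:AI}. Already for $\kappa=1$ it shows that the plain fixed-order Markov chain converges under Shearer's condition. To our knowledge, without commutativity this was known only for the round-based mechanism of~\cite{HV,K18}.

\subsection{Beyond Exact Commutation}

If nothing is assumed about the mechanism, the price must depend on the transitions. In~\cite{HIK}, two flaws whose matrices fail to commute, however slightly, count as adjacent. Weak long-range interactions can therefore make the graph complete and reduce the condition to a union bound. We use instead the following relation.

\begin{approxcomm}
Nonnegative square matrices $M_1,\ldots,M_m$ \emph{$\alpha$-commute}, for $\alpha\in[0,1]^{m\times m}$ with zero diagonal, if $\alpha_{ij}M_iM_j\le M_jM_i$ for all $i,j$.
\end{approxcomm}

We prove that such a pair counts as only a fraction $1-\alpha_{ij}$ of an adjacency. Moreover, the $M_i$ need not be the transition matrices, and need not be substochastic. It suffices that $M_i\ge A_i$.

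\section{Statement of Results}

\subsection{Setup}

Always $0<\zeta<1$. We say that the walk \emph{converges with parameters $(K,\zeta)$} if
\[
\Pr[T\ge t]\le\xi K\zeta^t\qquad\text{for all }t\ge1 .
\]
With $T_0=\log_2(\xi K)$ and $\delta=1-\zeta$, this probability is at most $2^{-s}$ once $t\ge(T_0+s)/\delta$, which is the form used in~\cite{AI16}. As in that paper, we count steps and not the cost of performing one. Let $\Span(\theta)$ be the set of flaws present in some state in the support of $\theta$.

For $S\subseteq[m]$, let $A_i^S$ keep those entries of $A_i$ whose transitions introduce every flaw in $S$, the others being set to zero. The \emph{point-to-set charge}~\cite{AIS} is the least $\gamma_i^S$ with $\mu A_i^S\le\gamma_i^S\mu$. Thus $\gamma_i^\emptyset=\gamma_i$, and $\gamma_i^S=0$ unless $S$ consists of out-neighbors of $i$ in $\Caus$.

For $\alpha\in[0,1]^{m\times m}$ with zero diagonal, define
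\[
a(S)=\prod_{j,k\in S,\ j<k}\max\{\alpha_{jk},\alpha_{kj}\},\qquad
P_\alpha(y)=\sum_{S\subseteq[m]}a(S)\,y^S,\qquad Z_\alpha(y)=P_\alpha(-y),
\]
\[
\Reg(\alpha)=\{x\ge0: Z_\alpha(y)>0\text{ whenever }0\le y\le x\}.
\]
For symmetric $\alpha$, this is the region of the soft-core local lemma of Scott and Sokal~\cite{SS}. Given an undirected graph $G$ on $[m]$, take $\alpha_{ij}=1$ for distinct non-adjacent $i,j$ and $\alpha_{ij}=0$ otherwise, and write $Z_G$ and $\Reg(G)$. Membership in $\Reg(G)$ is Shearer's condition~\cite{Shearer,SS}. We say that $G$ \emph{contains} $\Caus$ if every arc of $\Caus$ is a loop or joins adjacent vertices of $G$.

\subsection{Definition of Irregularity}

A \emph{history} $H$ is a finite trajectory of positive probability that ends in a flawed state. Let $p(i\mid H)$ be the probability that the mechanism selects $i$ after $H$.

\begin{definition}
For a sequence of flaws $W$ and $i\in E\subseteq[m]$, let $p_W(i\mid E)$ be the maximum of $p(i\mid H)$ over histories that have witness sequence $W$ and end in a state $\sigma$ with $U(\sigma)\supseteq E$. It is $0$ if there is no such history. The mechanism has \emph{irregularity at most $\kappa$}, where $\kappa\ge1$, if
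\[
\sum_{i\in E}p_W(i\mid E)\le\kappa\qquad\text{for all }W\text{ and }E .
\]
\end{definition}

Every mechanism has irregularity at most $m$. Many natural ones have much less.

\begin{proposition}\label{prop:examples}
The irregularity is at most $k$ in each of the following cases, where $W$ is the witness sequence so far and $\sigma$ is the current state.
\begin{enumerate}
\item There are orderings $\pi_W$ of $[m]$ such that the selected flaw is always among the first $k$ present flaws in $\pi_W$. The choice among these is arbitrary.
\item There are weights $r_W(j)>0$ such that $p(i\mid H)\le k\,r_W(i)/\sum_{j\in U(\sigma)}r_W(j)$ always.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $i\in E\subseteq U(\sigma)$. In the first case, $i$ can be selected only if it is among the first $k$ members of $E$. In the second, $p_W(i\mid E)\le k\,r_W(i)/\sum_{j\in E}r_W(j)$.
\end{proof}

So fixed-order and uniformly random choice have $\kappa=1$. The same holds for every \emph{first-found} mechanism. Such a mechanism tests flaws for presence one at a time, chooses each test as a function of the outcomes of all earlier tests, and addresses a flaw as soon as a test finds it. Here $W$ determines all earlier outcomes, and hence the order $\pi_W$ of the next tests. The Recursive Walk of~\cite{AI16} and the round-based mechanism of~\cite{HV} are both first-found.

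\subsection{Undirected Causality}

\begin{theorem}\label{thm:shearer}
Suppose that $G$ contains $\Caus$ and that the mechanism has irregularity at most $\kappa$. If $x=\kappa\gamma/\zeta$ lies in $\Reg(G)$, then the walk converges with parameters $(1/Z_G(x),\zeta)$.
\end{theorem}

For $\kappa=1$, no criterion that uses only $G$ and upper bounds on the charges can go beyond $\Reg(G)$, whatever the mechanism. This is the case $k=1$ of Theorem~\ref{thm:sharp}(b).

\subsection{Directed Causality and Point-to-Set Charges}

Let $R$ be any digraph on $[m]$, with loops allowed, and let $\Gamma(i)$ be the out-neighborhood of $i$ in $R$. We do not require $R\supseteq\Caus$. Let $\Ac$ be the family of sets that span no directed cycle of length at least two in $R$.

\begin{theorem}\label{thm:directed}
Suppose that the mechanism has irregularity at most $\kappa$ and that there are $\psi_1,\ldots,\psi_m>0$ with
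\[
\kappa\sum_{S\in\Ac}\gamma_i^{S\setminus\Gamma(i)}\,\psi^S\le\zeta\psi_i\qquad\text{for every }i .
\]
Then the walk converges with parameters $(K,\zeta)$, where $K=\sum_{E\in\Ac,\,E\subseteq\Span(\theta)}\psi^E$.
\end{theorem}

\begin{remark}
Let $\kappa=1$. If $R\supseteq\Caus$, the left side is $\gamma_i$ times a sum over the acyclic subsets of $\Gamma(i)$. The condition for the Recursive Walk in~\cite[Theorem 3]{AI16} sums over all subsets without $2$-cycles, so it implies ours, and recursion is not needed for it. If $R$ has no arcs, we get the condition of~\cite[Theorem 1.2]{AIS}. Other combinations of these two conditions appear in~\cite{K19}. We do not treat the refinement of~\cite{AIS} by primary flaws.
\end{remark}

\subsection{A General Theorem}

Theorems~\ref{thm:AI}, \ref{thm:shearer} and~\ref{thm:directed} follow from one statement, in which the products $\psi^E$ give way to arbitrary weights on sets of flaws. Keep the digraph $R$ and write $E-i$ for $E\setminus\{i\}$. Call $i\in E$ \emph{free in $E$} if $\Gamma(i)\cap(E-i)=\emptyset$.

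\begin{theorem}[Main result, I]\label{thm:main}
Consider any mechanism. Suppose that there are numbers $\Phi_W(E)\ge0$, indexed by finite sequences $W$ and sets $E$ of flaws, such that $\Phi_W(\emptyset)=1$ and, for all $W$ and all $E\ne\emptyset$,
\begin{equation}\label{eq:main}
\sum_{i\text{ free in }E}p_W(i\mid E)\sum_{S\subseteq[m]\setminus(E-i)}\gamma_i^{S\setminus\Gamma(i)}\,\Phi_{Wi}\bigl((E-i)\cup S\bigr)\le\zeta\,\Phi_W(E).
\end{equation}
Then the walk converges with parameters $(K,\zeta)$, where $K=\sum_{\emptyset\ne E\subseteq\Span(\theta)}\Phi_{()}(E)$ and $()$ is the empty sequence.
\end{theorem}

\subsubsection{Proofs of Theorems~\ref{thm:AI}, \ref{thm:shearer} and~\ref{thm:directed} from Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:AI}]
Let $x=\gamma/\zeta$, and let $\mathcal W$ be the set of possible nonempty prefixes of the witness sequence. Weigh a forest by the product of $x$ over its labels. By induction on a bound for the height, the permitted trees with root label $i$ have total weight at most $x_i\sum_{S\in\List(i)}\psi^S\le\psi_i$. Traceability then gives $\sum_{W\in\mathcal W}x^W\le\sum_{S\in\Roots}\psi^S$.

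Take $\Gamma(i)=[m]$, so that only singletons have a free element. Put $\Phi_W(E)=0$ for $|E|\ge2$, and
\[
\Phi_W(\{i\})=x_i\sum_{W':\,WiW'\in\mathcal W}x^{W'} .
\]
This is finite, since every flaw that can be addressed has positive charge. If $Wi\notin\mathcal W$, then $p_W(i\mid\{i\})=0$. Otherwise $\Phi_W(\{i\})=x_i\bigl(1+\sum_j\Phi_{Wi}(\{j\})\bigr)$. In both cases~\eqref{eq:main} holds, and $K\le\sum_{W\in\mathcal W}x^W$.
\end{proof}

For Theorem~\ref{thm:shearer}, let $\Gamma(i)$ be the closed neighborhood of $i$ in $G$. Shearer's weights are
\[
q_E(x)=\sum_{J\supseteq E,\ J\text{ independent}}(-1)^{|J\setminus E|}x^J .
\]
Clearly $q_\emptyset(x)=Z_G(x)$, and $\sum_Eq_E(x)=1$ by inclusion--exclusion. If $E$ is not independent, then $q_E(x)=0$. Otherwise $q_E(x)=x^EZ_G(y)$, where $y$ is $x$ with the coordinates in $\bigcup_{i\in E}\Gamma(i)$ set to zero. We also need an identity of a standard kind (compare~\cite{KS,HV}).

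\begin{lemma}\label{lem:q}
If $i$ is free in $E$, then $q_E(x)=x_i\sum_{S\subseteq\Gamma(i)}q_{(E-i)\cup S}(x)$.
\end{lemma}
\begin{proof}
Let $B=E-i$. In the sum, an independent set $J\supseteq B$ contributes $(-1)^{|J\setminus B|}x^J\sum_{S\subseteq J\cap\Gamma(i)}(-1)^{|S|}$. This vanishes unless $J\cap\Gamma(i)=\emptyset$. Adding $i$ maps the remaining sets $J$ bijectively to the independent supersets of $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shearer}]
Put $\Phi_W(E)=q_E(x)/Z_G(x)$, which is nonnegative because $x\in\Reg(G)$. Since $G$ contains $\Caus$, only sets $S\subseteq\Gamma(i)$ contribute to~\eqref{eq:main}, each with coefficient $\gamma_i=\zeta x_i/\kappa$. By Lemma~\ref{lem:q}, each inner sum equals $\zeta\Phi_W(E)/\kappa$. The bound on the irregularity gives~\eqref{eq:main}, and $K\le1/Z_G(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
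Put $\Phi_W(E)=\psi^E$ for $E\in\Ac$, and $\Phi_W(E)=0$ otherwise. Let $i$ be free in $E$ and suppose that $(E-i)\cup S\in\Ac$. Then $S$ and $E-i$ lie in $\Ac$. So does $E$, because no arc leads from $i$ to $E-i$. Hence each inner sum in~\eqref{eq:main} is zero if $E\notin\Ac$, and is at most $\psi^{E-i}\zeta\psi_i/\kappa$ otherwise. The bound on the irregularity gives~\eqref{eq:main}.
\end{proof}

\subsection{Arbitrary Flaw Choice}

Our second main result assumes nothing about the mechanism and makes no reference to causality.

\begin{definition}
An \emph{envelope} consists of a finite set $\hat\Omega\supseteq\Omega$, a probability measure $\hat\mu>0$ on $\hat\Omega$, and nonnegative matrices $M_1,\ldots,M_m$ indexed by $\hat\Omega$ with $M_i(\sigma,\tau)\ge A_i(\sigma,\tau)$ for all $\sigma,\tau\in\Omega$. Its charges are the least $\hat\gamma_i$ with $\hat\mu M_i\le\hat\gamma_i\hat\mu$. When an envelope is used, $\xi$ is computed with $\hat\mu$.
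\end{definition}

One may always take $M_i=A_i$ and $\hat\mu=\mu$. Write $\alpha_{\cdot i}=(\alpha_{ji})_{j\in[m]}$ for the $i$-th column of $\alpha$.

\begin{theorem}[Main result, II]\label{thm:any}
Suppose that the matrices of some envelope $\alpha$-commute. Then, for every mechanism, the walk converges with parameters $(K,\zeta)$ in each of the following cases.
\begin{enumerate}
\item[(i)] The matrix $\alpha$ is symmetric and $\hat\gamma/\zeta\in\Reg(\alpha)$. Here $K=1/Z_\alpha(\hat\gamma/\zeta)$.
\item[(ii)] There are $\psi_1,\ldots,\psi_m>0$ with $\hat\gamma_i\,P_\alpha\bigl((\one-\alpha_{\cdot i})\circ\psi\bigr)\le\zeta\psi_i$ for every $i$. Here $K=P_\alpha(\psi)$.
\end{enumerate}
\end{theorem}

Condition (ii) is a soft form of the cluster expansion condition~\cite{FP,BFPS}. Taking all $\psi_j=1/\Lambda$ and using $P_\alpha(y)\le\exp(\sum_jy_j)$ for $y\ge0$ gives a symmetric version.

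\begin{corollary}\label{cor:sym}
Suppose that the matrices of some envelope $\alpha$-commute, and that $\hat\gamma_i\le g$ and $\sum_j(1-\alpha_{ji})\le\Lambda$ for every $i$. If $0<\mathrm{e}g\Lambda<1$, then for every mechanism the walk converges with parameters $(\mathrm{e}^{m/\Lambda},\,\mathrm{e}g\Lambda)$.
\end{corollary}

\begin{remark}
When $\alpha$ comes from a graph, (i) recovers convergence under Shearer's condition with slack in the settings of~\cite{HIK} and~\cite[Theorem 7]{K18}. For commuting matrices, take $M_i=A_i$. For atomic instances that are weakly commutative in the sense of~\cite{K18}, take $M_i(\sigma,\tau)=\gamma_i\mu(\tau)/\mu(\sigma)$ on the support of $A_i$. We do not extend the parallel or distributional results of those papers.
\end{remark}

\subsection{Sharpness and the Role of Flaw Choice}

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For all $m\ge n\ge2$ there is an atomic instance with resampling oracles, with $m$ mutually independent flaws of probability $1/n$, and with only loops in $\Caus$, on which some mechanism started from $\theta=\mu$ runs forever with probability at least $1-n(1-1/n)^{\lfloor m/n\rfloor}$.
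\item[(b)] Let $k\ge1$ be an integer, $G$ a graph, and $g$ a positive vector with $kg\notin\Reg(G)$. There is an instance in which the disjoint union of $k$ copies of $G$ contains $\Caus$, every copy of flaw $i$ has charge at most $g_i$, and a mechanism of irregularity at most $k$ never stops. For $k=1$ the instance has no flawless state.
\item[(c)] Let $\chi$ assign to each nonempty $U\subseteq[m]$ a member of $U$, and suppose that $\chi$ is not the rule of taking the first member in a fixed ordering. Then there are an instance and a graph $G$ containing $\Caus$, with $\gamma\in\Reg(G)$, such that the walk addressing $\chi(U(\sigma))$ never stops.
\item[(d)] Let $G$ be a graph and $g\notin\Reg(G)$ a positive vector. There is an instance with only loops in $\Caus$, with $\gamma\le g$, and with $A_iA_j=A_jA_i$ for all non-adjacent $i,j$, on which some mechanism never stops.
\item[(e)] For all $m\ge2$ and $0<\epsilon\le1$ there is an instance on which some mechanism never stops, although it has an $\alpha$-commuting envelope with $\alpha_{ij}=1-\epsilon$ for $i\ne j$ and $\hat\gamma_i=1/(\epsilon m)$.
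\end{enumerate}
\end{theorem}

Part (a) shows that no local condition on charges and causality alone permits arbitrary flaw choice. Part (b) shows that the factor $\kappa$ in Theorem~\ref{thm:shearer} is optimal for integer $\kappa$. By (c) and Theorem~\ref{thm:shearer}, a deterministic rule depending only on $U(\sigma)$ reaches Shearer's bound on all graphs if and only if it is a fixed-order rule.

Part (d) shows that Theorem~\ref{thm:any}(i) is exact when $\alpha$ comes from a graph, even if no flaw can introduce another. For fractional $\alpha$ we do not determine the exact threshold. In the setting of (e), Corollary~\ref{cor:sym} covers charges below $1/(\mathrm{e}(1+\epsilon m))$, so it is optimal up to a factor that tends to $\mathrm{e}$ as $\epsilon m\to\infty$.

\subsection{Applications}

Section~\ref{sec:gibbs} uses approximate commutation to allow arbitrary flaw choice when variables are resampled from a Gibbs measure with summable pair interactions. Section~\ref{sec:aec} uses an envelope to show that the acyclic edge coloring algorithm of~\cite{AI16} works, with the same palette, whichever bichromatic cycle is recolored at each step.

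\section{Proof of Theorem~\ref{thm:main}}

We read each trajectory backwards and maintain a set of flaws that must be present because of what is addressed later. These sets are related to the break sequences of~\cite{AI14}. When $R$ is symmetric and contains $\Caus$, they are the minimal pieces of a heap in the sense of Viennot~\cite{Viennot}. What is new is that we use them to bound the probabilities of the mechanism's choices.

Let $\sigma_1\xrightarrow{w_1}\cdots\xrightarrow{w_t}\sigma_{t+1}$ be the first $t$ steps of a trajectory of positive probability, and let $B_s$ be the set of flaws introduced by step $s$. Put $E_{t+1}=\emptyset$ and, for $s=t,\ldots,1$,
\[
S_s=E_{s+1}\cap\bigl(B_s\cup\Gamma(w_s)\bigr),\qquad E_s=(E_{s+1}\setminus S_s)\cup\{w_s\}.
\]

\begin{lemma}\label{lem:record}
For $1\le s\le t$:
\begin{enumerate}
\item $E_s\subseteq U(\sigma_s)$;
\item $w_s$ is free in $E_s$, and $E_{s+1}$ is the disjoint union of $E_s-w_s$ and $S_s$;
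\item step $s$ introduces every flaw in $S_s\setminus\Gamma(w_s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume, by downward induction, that $E_{s+1}\subseteq U(\sigma_{s+1})$. A flaw $j\in E_{s+1}\setminus S_s$ is present in $\sigma_{s+1}$ and is not introduced by step $s$. Hence $j\ne w_s$ and $j\in U(\sigma_s)$. This proves the first claim and shows that $E_s-w_s=E_{s+1}\setminus S_s$. That set avoids $\Gamma(w_s)$, which gives the second claim. The third holds by the definition of $S_s$.
\end{proof}

A \emph{record} of length $r$ is a sequence $(E_1,w_1,S_1,E_2,\ldots,w_r,S_r,E_{r+1})$ with $\emptyset\ne E_1\subseteq\Span(\theta)$ that satisfies the second claim of Lemma~\ref{lem:record} for all $s\le r$. Its weight is
\[
\prod_{s=1}^r p_{w_1\cdots w_{s-1}}(w_s\mid E_s)\ \gamma_{w_s}^{S_s\setminus\Gamma(w_s)} .
\]
Every trajectory with at least $t$ steps produces a record of length $t$ with $E_{t+1}=\emptyset$.

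Fix such a record. By the first claim, along any trajectory producing it the mechanism selects $w_s$ with probability at most $p_{w_1\cdots w_{s-1}}(w_s\mid E_s)$. By the third claim, the sum of $\theta(\sigma_1)\prod_sA_{w_s}(\sigma_s,\sigma_{s+1})$ over these trajectories is at most
\[
\theta\,A_{w_1}^{S_1\setminus\Gamma(w_1)}\cdots A_{w_t}^{S_t\setminus\Gamma(w_t)}\,\one
\ \le\ \xi\prod_{s=1}^t\gamma_{w_s}^{S_s\setminus\Gamma(w_s)} ,
\]
where we used $\theta\le\xi\mu$ and $\mu A_i^S\le\gamma_i^S\mu$. So the record is produced with probability at most $\xi$ times its weight.

Let $K_r$ be the sum, over all records of length $r$, of the weight multiplied by $\Phi_{w_1\cdots w_r}(E_{r+1})$. Then $K_0=K$. A record ending in $\emptyset$ has no extension. For any other record, the extensions by one step are indexed by the terms of~\eqref{eq:main}. Hence $K_{r+1}\le\zeta K_r$. Since $\Phi\ge0$ and $\Phi_W(\emptyset)=1$, we conclude that $\Pr[T\ge t]\le\xi K_t\le\xi K\zeta^t$. \qed

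\section{Proof of Theorem~\ref{thm:any}}

Put $x=\hat\gamma/\zeta$. We will construct a column vector $u$ on $\hat\Omega$ with
\begin{equation}\label{eq:lyap}
u\ge\one,\qquad \hat\mu u\le K,\qquad M_iu\le\zeta u\quad\text{for every }i .
\end{equation}
This suffices. Whichever flaw is selected at $\sigma$, the expected value of $u$ at the next state is at most $\zeta u(\sigma)$, because $A_i\le M_i$. Therefore
\[
\Pr[T\ge t]\le\mathbb E\bigl[u(\sigma_{t+1});\,T\ge t\bigr]\le\zeta^t\,\theta u\le\xi K\zeta^t .
\]
Products of transition matrices are indexed by witness DAGs in~\cite{HIK}, which requires exact commutation. Our $u$ is also built from matrix products, but their order is fixed and they carry fractional coefficients.

\subsection{Inserting a Factor}

Call the positive integers \emph{slots}, and give slot $s$ the label $\ell(s)\in[m]$ congruent to $s$ modulo $m$. For a finite set $X$ of slots, let $M_X$ be the product of the matrices $M_{\ell(s)}$, $s\in X$, with slots decreasing from left to right. In particular $M_\emptyset=\Id$. Define
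\[
z_s(X)=
\begin{cases}
0&\text{if }s\le m,\\[2pt]
\prod_{r\in X,\ s-m\le r<s}\alpha_{\ell(s)\ell(r)}&\text{if }s>m,
\end{cases}
\qquad\qquad
c(X)=\prod_{s\in X}\bigl(1-z_s(X)\bigr).
\]
Let $L_i(X)$ be the set of slots with label $i$ that exceed every slot of $X$ with label $i$.

\begin{lemma}\label{lem:insert}
For all $i$ and $X$, we have $M_iM_X\le\sum_{s\in L_i(X)}\bigl(1-z_s(X)\bigr)M_{X\cup\{s\}}$.
\end{lemma}
\begin{proof}
Write $L_i(X)=\{s_0<s_1<\cdots\}$. Then $s_k=s_{k-1}+m$, and no $s_k$ lies in $X$. Let $b_k=\prod_{r\in X,\,r>s_k}\alpha_{i\ell(r)}$. Multiplication by nonnegative matrices preserves inequalities. We may thus move $M_i$ to the right, past the factors whose slots exceed $s_k$, and obtain
\begin{equation}\label{eq:move}
b_k\,M_iM_X\le M_{X\cup\{s_k\}} .
\end{equation}
We have $z_{s_0}(X)=0$, since either $s_0\le m$, or $s_0-m\in X$ and $\alpha_{ii}=0$. For $k\ge1$ we have $b_{k-1}=z_{s_k}(X)\,b_k$. For large $k$ we have $b_k=z_{s_k}(X)=1$. Hence
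\[
\sum_{k\ge0}\bigl(1-z_{s_k}(X)\bigr)b_k=b_0+\sum_{k\ge1}(b_k-b_{k-1})=1 .
\]
Now multiply~\eqref{eq:move} by $1-z_{s_k}(X)$ and sum over $k$.
\end{proof}

\subsection{Summing the Coefficients}

For a vector $z$, let $z^{i\to v}$ be $z$ with coordinate $i$ replaced by $v$.

\begin{lemma}\label{lem:potential}
In both cases of Theorem~\ref{thm:any} there is a function $h:[0,1]^m\to[1,\infty)$ with $h(0)=K$ and
\begin{equation}\label{eq:potential}
h(z^{i\to1})+x_i(1-z_i)\,h(z\circ\alpha_{\cdot i})\le h(z)\qquad\text{for all }z\text{ and }i .
\end{equation}
\end{lemma}
\begin{proof}
(i) Let $h(z)=Z_\alpha(x\circ z)/Z_\alpha(x)$. Separating the sets that contain $i$, and using symmetry and $\alpha_{ii}=0$, gives
\[
Z_\alpha(y)=Z_\alpha(y^{i\to0})-y_i\,Z_\alpha(y\circ\alpha_{\cdot i}).
\]
Neither value of $Z_\alpha$ on the right depends on $y_i$, so~\eqref{eq:potential} holds with equality. Since $Z_\alpha$ is positive on the box $0\le y\le x$, the same identity shows that it decreases in each coordinate there. Hence $h\ge1$.

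(ii) Let $h(z)=P_\alpha(y)$, where $y=(\one-z)\circ\psi$. Clearly $h\ge1$. For $i\notin S$ we have $a(S\cup\{i\})\ge a(S)\prod_{j\in S}\alpha_{ji}$, and so
\[
h(z)-h(z^{i\to1})\ge y_i\,P_\alpha(y\circ\alpha_{\cdot i}).
\]
For disjoint $S,S'$ we have $a(S\cup S')\le a(S)a(S')$, and so $P_\alpha(v+v')\le P_\alpha(v)P_\alpha(v')$ for $v,v'\ge0$. Apply this to
\[
(\one-z\circ\alpha_{\cdot i})\circ\psi=y\circ\alpha_{\cdot i}+(\one-\alpha_{\cdot i})\circ\psi .
\]
The hypothesis then gives $x_i\,h(z\circ\alpha_{\cdot i})\le\psi_i\,P_\alpha(y\circ\alpha_{\cdot i})$. Multiplying by $1-z_i$ proves~\eqref{eq:potential}.
\end{proof}

\begin{lemma}\label{lem:sum}
Writing $x^X=\prod_{s\in X}x_{\ell(s)}$, we have $\sum_Xc(X)\,x^X\le K$.
\end{lemma}
\begin{proof}
For $X\subseteq[n]$, define $z^{n,X}\in[0,1]^m$ as follows: its $j$-th coordinate is $z_s(X)$, where $s$ is the least slot above $n$ with label $j$. Put
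\[
H_n=\sum_{X\subseteq[n]}c(X)\,x^X\,h(z^{n,X}).
\]
Then $H_0=h(0)=K$. Fix $X\subseteq[n]$, and let $i=\ell(n+1)$, $z=z^{n,X}$ and $X'=X\cup\{n+1\}$. We claim that
\[
z^{n+1,X}=z^{i\to1},\qquad z^{n+1,X'}=z\circ\alpha_{\cdot i},\qquad c(X')=c(X)(1-z_i).
\]
For label $i$, the relevant slot becomes $n+1+m$. Its product is empty for $X$ and equals $\alpha_{ii}=0$ for $X'$. For a label $j\ne i$, the relevant slot $s$ is unchanged and satisfies $s-m\le n+1<s$. Adding slot $n+1$ therefore multiplies $z_s$ by $\alpha_{ji}$, which is also true when $s\le m$ and $z_s=0$. The last identity holds because $z_s$ depends only on slots below $s$.

By~\eqref{eq:potential}, it follows that $H_{n+1}\le H_n$. As $h\ge1$, letting $n\to\infty$ proves the lemma.
\end{proof}

\subsection{Conclusion of the Proof}

Define
\[
u=\sum_Xc(X)\,\zeta^{-|X|}M_X\one .
\]
The term $X=\emptyset$ gives $u\ge\one$. Since $\zeta^{-|X|}\hat\mu M_X\one\le x^X$, Lemma~\ref{lem:sum} gives $\hat\mu u\le K$. In particular $u$ is finite.

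Adding a slot $s$ to $X$ leaves $z_s$ unchanged and increases no other $z_r$. Hence $c(X)(1-z_s(X))\le c(X\cup\{s\})$ for $s\notin X$. By Lemma~\ref{lem:insert},
\[
\zeta^{-1}M_iu\le\sum_X\ \sum_{s\in L_i(X)}c(X\cup\{s\})\,\zeta^{-|X|-1}M_{X\cup\{s\}}\one .
\]
The set $X\cup\{s\}$ determines the pair $(X,s)$, because $s$ is its largest slot with label $i$. So the right side is at most $u$, and~\eqref{eq:lyap} holds. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

\subsection{Independent Flaws: Part (a)}

The oracles read their randomness from a register that the mechanism can see. Harvey and Vondr\'ak~\cite{HV} used stored random bits in a similar way to refute the witness tree lemma for general oracles.

Let $\mu$ be uniform on the states $(v,y)\in\mathbb Z_n^m\times\mathbb Z_n$, and let $f_i=\{v_i=0\}$. Addressing $i$ sets $v_i$ to $y-i$ and then redraws $y$ uniformly. Each state $(v',y')$ has exactly one predecessor under $i$: the one with $v_i=0$, $y=v'_i+i$ and all other coordinates as in $v'$. That transition has probability $1/n$. So the instance is atomic, $\mu A_i=\mu(f_i)\mu$, and addressing $i$ affects no other flaw.

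The mechanism selects a present flaw $i\equiv y\pmod n$ whenever there is one. Such a step leaves $v$ unchanged. Thus the walk runs forever if every residue class contains a flaw present in $\sigma_1$. A union bound over the classes gives the stated probability.

\subsection{Irregular Mechanisms: Parts (b) and (c)}

From now on we specify $\mu$ by unnormalized weights, and $\eta>0$ is sufficiently small. An \emph{exit} is a transition of probability one to a new flawless state, which has no other incoming transition. We make that state heavy enough that the exit requires a charge of only $\eta$.

We also use Shearer's extremal distribution~\cite{Shearer}. Let $x\ge0$ lie outside $\Reg(G)$. Among the vectors $0\le y\le x$ with $Z_G(y)\le0$, let $x^*$ minimize the coordinate sum. Then $x^*\ne0$, and $Z_G$ is positive on the rest of the box $0\le y\le x^*$. By continuity $Z_G(x^*)=0$. So the numbers $q_I=q_I(x^*)$ are nonnegative and sum to one, and their support $\mathcal I$ consists of nonempty independent sets.

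Let $\Gamma(i)$ be the closed neighborhood of $i$, and write $V\cdot i=(V\setminus\Gamma(i))\cup\{i\}$. Define matrices indexed by $\mathcal I$ by
\[
Q_i(I,V)=
\begin{cases}
x^*_i\,q_V/q_I&\text{if }I=V\cdot i,\\
0&\text{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem:q}, row $I$ sums to one if $i\in I$. It is zero otherwise. Moreover $qQ_i\le x_i^*q$, and a move of $Q_i$ changes $I$ only inside $\Gamma(i)$.

\medskip\noindent\textbf{Part (b).} Apply this construction to $x=kg$. The flawed states are the tuples $(I_1,\ldots,I_k,y)\in\mathcal I^k\times[k]$, with weight $\prod_cq_{I_c}$. Flaw $(c,i)$ is present when $i\in I_c$. If $c=y$, addressing it updates $I_c$ by $Q_i$ and redraws $y$ uniformly. If $c\ne y$, addressing it is an exit. Its charge is thus at most $\max\{x_i^*/k,\eta\}\le g_i$.

Start in a flawed state and always select $(y,\min I_y)$. No exit is ever taken. If the selected flaw lies in $E\subseteq U(\sigma)$, then it is the least member of $E$ in its copy of $G$. So the irregularity is at most $k$. For $k=1$ there are no exits, and hence no flawless states.

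\medskip\noindent\textbf{Part (c).} Suppose first that $\chi(\{\chi(U),b\})=\chi(U)$ for all $U$ and all $b\in U$. Order $[m]$ by repeatedly applying $\chi$ to the flaws not yet listed. Then $\chi$ selects the earlier member of every pair, and therefore the first member of every set, contrary to the hypothesis.

So there are $U$ and distinct $a,b\in U$ with $\chi(U)=a$ and $\chi(\{a,b\})=b$. Necessarily $U$ has a third member $d$. Take three states of weight one, with flaw sets $U$, $\{a,b\}$ and $\{d\}$. In each, addressing the flaw selected by $\chi$ leads to a uniformly random one of the three states. Addressing any other flaw is an exit. Started in one of these states, the walk never stops.

Neither of $a,b$ ever introduces the other, so the complete graph minus the edge $ab$ contains $\Caus$. Call this graph $G$. Flaws $a,b,d$ have charge $1/3$, and the others have charge at most $\eta$. For $0\le y\le\gamma$,
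\[
Z_G(y)=(1-y_a)(1-y_b)-\sum_{j\ne a,b}y_j\ge\frac49-\frac13-m\eta>0 .
\]

\subsection{Non-Commuting Transitions: Parts (d) and (e)}

\noindent\textbf{Part (d).} Construct $\mathcal I$ and the $Q_i$ from $x=g$. The states are the pairs $(Y,I)\in2^{[m]}\times\mathcal I$, with weight $\eta^{|Y|}q_I$ and flaw set $Y$. On the first coordinate, let $\Pi_i$ be the diagonal projection onto the sets containing $i$, and let $D_i$ have entry $1$ at $(Y,Y-i)$ for $i\in Y$ and zeros elsewhere. On the second, let $N_i$ be the diagonal projection onto the sets not containing $i$. Put
\[
A_i=\Pi_i\otimes Q_i+D_i\otimes N_i .
\]
Thus addressing $i$ updates $I$ and keeps the flaw if $i\in I$, and removes the flaw otherwise. The digraph $\Caus$ has only loops, and $\gamma_i\le\max\{x_i^*,\eta\}\le g_i$. A mechanism that starts with $Y=[m]$ and always selects a member of $I$ never stops.

Let $i,j$ be distinct and non-adjacent. The matrices $\Pi_i,D_i$ commute with $\Pi_j,D_j$, and $N_i$ commutes with $N_j$. Since $j\in V$ exactly when $j\in V\cdot i$, the matrix $Q_i$ commutes with $N_j$, and likewise $Q_j$ with $N_i$.

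It remains to compare $Q_iQ_j$ with $Q_jQ_i$. Both vanish if $x_i^*x_j^*=0$. Otherwise Lemma~\ref{lem:q} gives $q_{V\cdot j}\ge x_j^*q_V>0$ for $V\in\mathcal I$, so $V\cdot j\in\mathcal I$, and likewise $V\cdot i\in\mathcal I$. Both products then have entry $x_i^*x_j^*q_V/q_I$ when $I=(V\setminus(\Gamma(i)\cup\Gamma(j)))\cup\{i,j\}$, and zeros elsewhere. Hence $A_iA_j=A_jA_i$.

\medskip\noindent\textbf{Part (e).} Use the instance of (d) for the complete graph and $g=(1/m,\ldots,1/m)$. Then $x^*=g$ and $q$ is uniform on the singletons. The only nonzero row of $Q_i$ is row $\{i\}$, whose entries all equal $1/m$. In particular $Q_iQ_j=Q_i/m$. Let $\lambda=(1-\epsilon)/(\epsilon m)$ and
\[
M_i=\Pi_i\otimes(Q_i+\lambda\Id)+D_i\otimes\Id\ \ge\ A_i .
\]
With $\hat\mu=\mu$, the charge is $\max\{\lambda+1/m,\eta\}=1/(\epsilon m)$. For $i\ne j$, three of the four terms of $M_iM_j$ also occur in $M_jM_i$. The fourth is
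\[
\Pi_i\Pi_j\otimes\bigl((\lambda+1/m)Q_i+\lambda Q_j+\lambda^2\Id\bigr).
\]
Since $(1-\epsilon)(\lambda+1/m)=\lambda$, we get $(1-\epsilon)M_iM_j\le M_jM_i$. \qed

\section{Application to Gibbs Measures}\label{sec:gibbs}

\subsection{Earlier Work and Statement of Result}

Let $\Omega$ be the set of assignments to finitely many variables with finite domains, and let
\[
\mu(\sigma)\propto\exp\Bigl(\sum_v\phi_v(\sigma_v)+\sum_{\{v,w\}}\phi_{vw}(\sigma_v,\sigma_w)\Bigr),
\]
where $|\phi_{vw}|\le\beta_{vw}$ and $\sum_{w\ne v}\beta_{vw}\le\beta$ for every $v$. Each flaw $f_i$ is determined by a nonempty set $V_i$ of at most $k$ variables, and each variable lies in at most $L$ of these sets. Addressing $i$ redraws the variables in $V_i$ from $\mu$, conditioned on all the others. Let $g>0$ bound the conditional probability of each $f_i$ given any values of the variables outside $V_i$.

The results of~\cite{AIK} give convergence of the fixed-order walk when $\mathrm{e}gkL<1$. For arbitrary flaw choice, dense interactions may leave no two of the $A_i$ commuting, in which case~\cite{HIK} gives only a union bound. The atomic case of~\cite{K18} applies if each flaw forbids a single assignment. Splitting a general flaw into such flaws, however, replaces a maximum of sums of conditional probabilities by a sum of maxima. The next theorem handles general flaws and loses only a factor $1+8\beta$.

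\begin{theorem}\label{thm:gibbs}
In this setting, let $\Lambda=kL(1+8\beta)$. If $\mathrm{e}g\Lambda<1$, then for every mechanism the walk converges with parameters $(\mathrm{e}^{m/\Lambda},\,\mathrm{e}g\Lambda)$.
\end{theorem}

\subsection{Applying Theorem~\ref{thm:any}}

Take $M_i=A_i$. The ratio $(\mu A_i)(\tau)/\mu(\tau)$ is the probability of $f_i$ given the values of $\tau$ outside $V_i$, so $\gamma_i\le g$. Set $\alpha_{ij}=0$ when $V_i$ meets $V_j$. For each $i$, this happens for at most $kL$ flaws $j$.

Now let $V_i$ and $V_j$ be disjoint, and put $\beta(i,j)=\sum_{v\in V_i,\,w\in V_j}\beta_{vw}$. Both $A_iA_j$ and $A_jA_i$ vanish at $(\sigma,\tau)$ unless $\sigma\in f_i\cap f_j$ and the two states agree outside $V_i\cup V_j$. In that case, condition on their common values. Let $a,b$ be the restrictions of $\sigma$ to $V_i,V_j$, and let $a',b'$ be those of $\tau$. Then
\[
A_iA_j(\sigma,\tau)=\mu(a'\mid b)\,\mu(b'\mid a'),\qquad
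A_jA_i(\sigma,\tau)=\mu(a'\mid b')\,\mu(b'\mid a).
\]
Changing the values on one block changes the interaction between the blocks by at most $2\beta(i,j)$. It therefore changes each conditional probability on the other block by a factor of at most $\mathrm{e}^{4\beta(i,j)}$. So we may take $\alpha_{ij}=\mathrm{e}^{-8\beta(i,j)}\ge1-8\beta(i,j)$.

For each $i$, the sum of $\beta(i,j)$ over these $j$ is at most $kL\beta$. Hence $\sum_j(1-\alpha_{ji})\le\Lambda$, and Corollary~\ref{cor:sym} proves Theorem~\ref{thm:gibbs}. \qed

\section{Application to Acyclic Edge Coloring}\label{sec:aec}

\subsection{Earlier Work and Statement of Result}

Let $G$ be a $d$-degenerate graph of maximum degree $\Delta$, where $1\le d\le\Delta$. Put $Q=\lceil16\sqrt{d\Delta}\rceil$ and $N=2(\Delta-1)+Q$. In the algorithm of~\cite[Section 6]{AI16}, the states are the proper $N$-edge-colorings of $G$ without bichromatic $4$-cycles. Each even cycle $C$ of length at least six gives a flaw, present when $C$ is bichromatic.

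Two adjacent edges of each such $C$ are fixed in advance. Addressing $C$ keeps their colors, erases the other colors on $C$, and recolors those edges in turn without violating properness or creating a bichromatic $4$-cycle. The outcome is chosen uniformly among all that can arise. We use two facts proved in~\cite[Section 6]{AI16}:
\begin{itemize}
\item addressing $C$ always has at least $Q^{|C|-2}$ outcomes;
\item each edge lies on at most $2(4d\Delta)^{j-1}$ cycles of length $2j$.
\end{itemize}
The analyses in~\cite{AI16,AIK} rely on the Recursive Walk. We do not reduce the number of colors, but we remove every restriction on the order of recoloring.

\begin{theorem}\label{thm:aec}
For this algorithm, with any initial state and any mechanism, $\Pr[T\ge t]\le(2N)^{|E(G)|}\,16^{-t}$ for all $t\ge1$.
\end{theorem}

\subsection{Applying Theorem~\ref{thm:any}}

The matrices of two edge-disjoint cycles need not commute, since recoloring one changes the colors available to the other. We therefore pass to an envelope. Let $\hat\mu$ be uniform on the set $\hat\Omega$ of all $N$-edge-colorings, proper or not, so that $\xi\le N^{|E(G)|}$.

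For $\tau\in\hat\Omega$, let $B_C(\tau)$ be obtained by repeating the colors of the two fixed edges alternately around $C$. Put $M_C(\sigma,\tau)=Q^{2-|C|}$ if $\sigma=B_C(\tau)$, and $M_C(\sigma,\tau)=0$ otherwise. Every transition $\sigma\xrightarrow{C}\tau$ satisfies $\sigma=B_C(\tau)$ and has probability at most $Q^{2-|C|}$. So this is an envelope, with $\hat\gamma_C=Q^{2-|C|}$.

The map $B_C$ reads and writes only edges of $C$. Hence $M_C$ and $M_{C'}$ commute when $C$ and $C'$ are edge-disjoint. We take $\alpha_{CC'}=1$ in that case and $\alpha_{CC'}=0$ otherwise.

The remaining computation is that of~\cite{AI16}. Let $\psi_C=(8d\Delta)^{1-|C|/2}$. For every edge $e$,
\[
\sum_{C\ni e}\psi_C\le\sum_{j\ge3}2^{2-j}=1 .
\]
The polynomial $P_\alpha$ sums over families of edge-disjoint cycles. Assigning to each cycle one of its edges gives $P_\alpha(\psi)\le2^{|E(G)|}$. Assigning to each cycle an edge that it shares with $C$ gives $P_\alpha((\one-\alpha_{\cdot C})\circ\psi)\le2^{|C|}$. Finally,
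\[
\frac{\hat\gamma_C}{\psi_C}\,2^{|C|}\le2^{5-3|C|/2}\le\frac1{16}.
\]
Theorem~\ref{thm:any}(ii), with $\zeta=1/16$, proves Theorem~\ref{thm:aec}. \qed

\end{document}
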